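# Inverting the sample covariance matrix of continuous time random walks: an arcsine threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated chi-square fit needs the inverse of a covariance matrix estimated from $M$ trajectories at $N$ sampling times. The usual rule is that this inverse exists once $M>N$. We show that the rule fails for subdiffusive continuous time random walks. We treat noise-free squared displacements of walks with Gaussian jumps and a log-convex waiting-time survival function with tail exponent $0<\alpha<1$. The sampling intervals are equal and no shorter than the microscopic time, and $M$ and $N$ grow in proportion. With probability tending to one, the matrix is exactly singular when $M/N$ is below an explicit constant $\rho_\alpha>1$, and invertible above it. The constant is determined by the generalized arcsine law, and $1/\rho_{1/2}=0.8785\ldots$ is the Goemans–Williamson constant. We express the rank through the times of the last jumps, with a polylogarithmic error for $\alpha\ge1/2$, and find the Gaussian profile of the transition for $\alpha>1/4$. Suitably spaced sampling times bring the threshold arbitrarily close to $M=N$.

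## Introduction

Mean square displacements and other trajectory-based averages fluctuate in a way that is correlated in time. The correlated chi-square method (CCM) accounts for this by weighting a fit with the inverse sample covariance matrix [1]. Fogelmark, Lomholt, Irbäck and Ambjörnsson [2] tested the method on three Gaussian processes and on the continuous time random walk (CTRW). For all four they found numerically a region of the $(N,M)$ plane where the matrix cannot be inverted, and they described the problem as ill-conditioning.

This raises a basic question: how many trajectories are needed for the inverse to exist at all? If the data give probability zero to every affine hyperplane, the answer is $M=N+1$ [3]. That settles the three Gaussian models. It does not settle the CTRW, where the walker stands still during most sampling intervals.

To our knowledge, the question has not been asked for the CTRW. The closest results concern the rank of sparse random matrices with independent entries [4–6] or prescribed degrees [7]. They do not apply here, because the nonzero increments of a trajectory lie on a strongly correlated fractal set. It is also known that ageing splits a CTRW ensemble into mobile and immobile walkers [8], and that the time of the last jump obeys the Dynkin–Lamperti arcsine law [9]. These facts suggest an obstruction to invertibility. The difficulty is to prove that none of the $2^N$ sets of sampling intervals gives a substantially worse one.

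Here we prove this, and so determine the rank and the threshold. For the waiting times simulated in [2], about 10.5% of the eigenvalues are exactly zero at $M=N+1$ when $N$ is large, and invertibility sets in at $M\approx1.138N$. No increase in machine precision can help below that line.

The study has two limits of scope. Its results are asymptotic and concern data without measurement noise. They address the existence and conditioning of the inverse, and say nothing about the bias of the resulting fit.

## Methods

This section gives the model and the main formula. All proofs are in the Supplementary Methods.

### The model

A walker starts at $x(0)=0$ and makes independent, identically distributed centered Gaussian jumps. Each jump is preceded by an independent waiting time. The waiting times have a common density, and we assume that their survival function $\Psi$ is log-convex, with

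$$\Psi(t)\sim(t/\tau^*)^{-\alpha}\quad(t\to\infty),\qquad0<\alpha<1.$$

The law used in [2], $\Psi(t)=(1+t/\tau^*)^{-1/2}$, is an example.

We observe $y_i^{(m)}=x^{(m)}(T_i)^2$ for $M$ independent trajectories at times $T_i=i\Delta$, $i=1,\dots,N$. The spacing $\Delta\ge\tau^*$ may depend on $N$ in any way. The sample covariance matrix is

$$\overline Q_{ij}=\frac1{M-1}\sum_{m=1}^M(y_i^{(m)}-\overline y_i)(y_j^{(m)}-\overline y_j).$$

All theorems refer to this model, with $N\to\infty$ and $M/N\to\rho\in(0,\infty)$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ may depend on $\rho$ and on the waiting-time law, but not on $\Delta$.

### The rank formula

Let $L_m$ be the index of the last sampling interval in which trajectory $m$ jumps, with $L_m=0$ if there is none. The trajectories with $L_m\le k$ are constant from $T_k$ on, so they span at most $k$ dimensions. The rank of $\overline Q$ is therefore at most

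$$r=\min_{0\le k\le N}\big(k+\#\{m:L_m>k\}\big).\tag1$$

Write the generalized arcsine density and its tail as

$$f(s)=\kappa s^{\alpha-1}(1-s)^{-\alpha},\qquad G(s)=\int_s^1f,\qquad\kappa=\frac{\sin\pi\alpha}{\pi},$$

and define

$$\boxed{\rho_\alpha=\max_{0\le s<1}\frac{1-s}{G(s)}>1.}\tag2$$

The maximum is attained at a single point $s_\alpha$.

**Theorem 1.** *With high probability,*

$$r-(\ln N)^C N^{\max(1-2\alpha,0)}\le\operatorname{rank}\overline Q\le r.\tag3$$

*In particular, $N^{-1}\operatorname{rank}\overline Q\to\min_{0\le s\le1}[s+\rho G(s)]$ in probability. The power of $N$ in (3) is optimal: if $\alpha<1/2$ and $\rho<\rho_\alpha$, then w.h.p. $\operatorname{rank}\overline Q\le r-cN^{1-2\alpha}$.*

In outline, the rank is the size of a largest matching between trajectories and the intervals in which they move. A rearrangement inequality shows that, among all time sets of a given length, the final stretch of the experiment is the least likely to contain a jump. A compression argument transfers this to the sample, for all sets at once. A local analysis of the worst set then gives the error term.

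Three cases of equation (2) are worth recording.

(i) For $\alpha=1/2$, the substitution $s=\cos^2(\theta/2)$ gives

$$\frac1{\rho_{1/2}}=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}=0.8785\ldots,$$

the constant of the Goemans–Williamson algorithm for maximum cut [10]. Here $s_{1/2}\approx0.155$.

(ii) As $\alpha\to1$, we have $\rho_\alpha\to1$, and the usual rule returns.

(iii) As $\alpha\to0$, we have $\rho_\alpha\sim1/\alpha$, so the rule fails by an arbitrarily large factor.

For the last two cases, note that $G(s)$ lies between $1$ and $s^{\alpha-1}$ times $\kappa(1-s)^{1-\alpha}/(1-\alpha)$. Hence $\alpha^\alpha(1-\alpha)^{1-\alpha}\le\kappa\rho_\alpha/(1-\alpha)\le1$.

## Results

We first locate the boundary in the $(N,M)$ plane. Its finite-size position is given by the exact law of the last jump,

$$M_c=\max_{0\le k<N}\frac{N-k}{\mathbb P(L_1>k)}.$$

**Theorem 2.** *With high probability, $\overline Q$ is singular if $\rho<\rho_\alpha$ and invertible if $\rho>\rho_\alpha$. Moreover $M_c/N\to\rho_\alpha$. If $\alpha>1/4$ and $(M-M_c)/\sqrt N\to z\in\mathbb R$, then*

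$$\mathbb P(\overline Q\text{ is invertible})\to\Phi(z/\sigma_\alpha),\qquad\sigma_\alpha^2=\rho_\alpha\frac{1-G(s_\alpha)}{G(s_\alpha)},$$

*where $\Phi$ is the standard normal distribution function.*

For $\alpha=1/2$ one finds $\sigma_\alpha\approx0.629$.

An invertible matrix could still be exponentially ill-conditioned. For polynomially bounded spacing, there is no such intermediate phase.

**Theorem 3.** *Let $\rho>\rho_\alpha$ and $\Delta/\tau^*\le N^\beta$ for a fixed $\beta$. Then w.h.p. the condition number of $\overline Q$ is at most $N^{C\ln\ln N}$, where $C$ also depends on $\beta$.*

Finally, we ask whether other sampling times help. Early times are often discarded, since power laws hold only at long times. One can also redistribute the times.

**Theorem 4.** *(a) Keep only the times $T_i$ with $i\ge k_0$, where $k_0/N\to s_0\in(0,1)$. The threshold for $\rho=\lim M/N$ becomes $\max_{s_0\le s<1}(1-s)/G(s)$.*

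*(b) For every $\rho>1$ there is a constant $h$ with the following property. If $T_i/(N\Delta)$ is instead the $i/N$-quantile of the density proportional to $\min(f,h)$, then $\overline Q$ is invertible w.h.p.*

For $\alpha=1/2$, part (a) says that discarding the first 15% of the sampling times saves no trajectories to leading order. Part (b) prescribes Chebyshev points, thinned near the two ends.

## Discussion, conclusion and outlook

For the CTRW, part of the numerical failure of the CCM is an exact loss of rank. Too many walkers make their last jump early, and too few remain to resolve the later sampling times. Equation (1) detects this from the data without any matrix computation. The error formula of [2] needs only the diagonal of $\overline Q$ to be inverted, so this obstruction does not affect it.

We have not determined the transition profile for $\alpha\le1/4$, where the error in (3) is at least of order $\sqrt N$. We also do not know whether the factor $\ln\ln N$ in Theorem 3 can be removed.

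## Supplementary Methods

From now on time is measured in units of $\Delta$. We call the intervals $(i-1,i]$ *bins*, and identify a set $A$ of bins with its union. Thus $|A|$ is both a count and a length. A trajectory is *active* in a bin if it jumps there. Put $\Lambda=\ln N$ and $w=(\Delta/\tau^*)^\alpha\ge1$.

### A. Rank and matchings

Let $\Gamma(A)$ be the number of trajectories that jump in $A$. Call $|A|-\Gamma(A)$ the *deficiency* of $A$, and let $d\ge0$ be the largest deficiency. Almost surely,

$$\operatorname{rank}\overline Q=\min(N-d,\,M-1).\tag{S1}$$

This follows from the classical argument for generic matrices [11]. Let $X_{mi}=y_i^{(m)}-y_{i-1}^{(m)}$, so that $\operatorname{rank}\overline Q=\operatorname{rank}[\mathbf1,X]-1$. Given the jump times, the inactive entries of $X$ vanish and the others have a joint density. In a minor of $[\mathbf1,X]$, distinct permutations that avoid the zeros give distinct monomials. The minor is therefore almost surely nonzero exactly when its pattern has a perfect matching. By the König–Hall theorem, the largest matching has size $N+1-\max(d,N+1-M)$. This proves (S1).

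The deficiency of $(k,N]$ is $D_k=N-k-\#\{m:L_m>k\}$. Hence $N-r=\max_kD_k\le d$.

### B. Renewal estimates

#### B.1 Marked jumps

Mark each jump independently with probability $\lambda/w$, where $0<\lambda\le1$ or $\lambda=w$. The marked jumps form a renewal process with survival function $\Psi_\lambda$ and renewal density $u_\lambda=(\lambda/w)u$. We omit the subscript for the original process, $\lambda=w$.

By Brown's theorem [12], a log-convex survival function gives a concave renewal function. Thus $u_\lambda$ is nonincreasing. Decomposing by the last marked jump before $t$ gives

$$\Psi_\lambda(t)+\int_0^tu_\lambda(t-x)\Psi_\lambda(x)\,dx=1.\tag{S2}$$

Uniformly in $\Delta$ and $\lambda$, we have

$$u_\lambda(t)\asymp\lambda t^{\alpha-1}\ \text{ and }\ \Psi(t)\ge\frac c{wt^\alpha}\quad(t\ge1),\qquad\Psi_\lambda(t)\le\frac C{\lambda t^\alpha}\quad(t>0),\tag{S3}$$

$$u_\lambda(t)\sim\kappa\lambda t^{\alpha-1},\qquad\Psi_\lambda(t)\sim\frac1{\lambda t^\alpha}\qquad\text{as }\min(\lambda,1)t^\alpha\to\infty.\tag{S4}$$

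The claims on $\Psi$ follow from the tail assumption. Those on $u_\lambda$ follow from Karamata's theorem and the monotone density theorem [9]. For $\lambda\le1$, the bound on $\Psi_\lambda$ is trivial if $t\le1$, and otherwise follows from $tu_\lambda(t)\Psi_\lambda(t)\le1$. Finally, by (S2), the Laplace transform of $x\mapsto\lambda t^\alpha\Psi_\lambda(tx)$ is

$$\frac{\lambda t^\alpha}{z[1+\hat u_\lambda(z/t)]}.$$

It tends to the transform of $x^{-\alpha}$. The continuity theorem and monotonicity give the remaining claim in (S4).

#### B.2 Late intervals are the hardest to hit

Let $K_\lambda(A)$ be the probability of a marked jump in $A$. The next proof slides the pieces of $A$ together. The same device shows that intervals minimize Riesz capacity; see [13].

**Lemma 1.** *Let $A\subset(0,t]$ be a finite union of intervals, and let $\ell(x)=|A\cap(x,t]|$. Then*

$$K_\lambda(A)\ge\int_Au_\lambda(x)\Psi_\lambda(\ell(x))\,dx\ge\int_0^{|A|}u_\lambda(t-\ell)\Psi_\lambda(\ell)\,d\ell=K_\lambda\big((t-|A|,t]\big).$$

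*Proof.* Give a marked jump at $x\in A$ the weight $\Psi_\lambda(\ell(x))$. The first integral is the expected total weight. Given that the first marked jump in $A$ is at $y$, the expected total weight is

$$\Psi_\lambda(\ell(y))+\int_{A\cap(y,t]}u_\lambda(x-y)\Psi_\lambda(\ell(x))\,dx.$$

Since $x-y\ge\ell(y)-\ell(x)$, this is at most the left side of (S2) at time $\ell(y)$, which is $1$. The first inequality follows. The second uses $x\le t-\ell(x)$, and the equality is the decomposition by the last marked jump. ∎

Lemma 1 and (S3) give

$$K(A)\ge u(t)|A|\Psi(|A|)\ge c(|A|/t)^{1-\alpha}\qquad(|A|\ge1).\tag{S5}$$

In the limit (S4), the time of the last marked jump before $t$, divided by $t$, has density $tu_\lambda(ts)\Psi_\lambda(t-ts)\to f(s)$. The convergence is locally uniform on $(0,1)$, and holds in $L^1$ by Scheffé's lemma. Hence, uniformly in $A$,

$$K_\lambda(A)\ge G(1-|A|/t)-o(1).\tag{S6}$$

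This inequality is *stable*. If $|A|/t\to1-s\in(0,1)$ and $K_\lambda(A)\to G(s)$, then $|A\cap(0,(s-\epsilon)t]|=o(t)$ for each $\epsilon\in(0,s)$. Indeed, on that part of $A$ the integrand lost in the second inequality of Lemma 1 is at least

$$\big[u_\lambda((s-\epsilon)t)-u_\lambda((s-\epsilon/2)t)\big]\Psi_\lambda(t)\ge c_\epsilon/t.$$

#### B.3 Time reversal and gaps

For $E\subset(0,x)$, the intensity of marked jumps at $x$ with no earlier marked jump in $E$ is at most

$$u_\lambda(x)\,[1-K_\lambda(x-E)].\tag{S7}$$

To see this, decompose the complementary event by the last marked jump in $E$, and reverse the waiting times from there to $x$. Its intensity is $\mathbb E[u_\lambda(x-\sigma);\sigma<\infty]$, where $\sigma$ is the first marked jump in $x-E$. Now use $u_\lambda(x-\sigma)\ge u_\lambda(x)$.

Let $\Theta_n$ be a sum of $n$ waiting times. By (S3),

$$\mathbb P(\text{no jump in }(j,t])\ge ju(j)\Psi(t)\ge c(j/t)^\alpha\qquad(1\le j\le t),\tag{S8}$$

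$$\mathbb P(\Theta_n\ge t)\le\frac nt\int_0^t\Psi\le\frac{Cn}{wt^\alpha}\qquad(t>0).\tag{S9}$$

With high probability, every trajectory has the following two properties.

- **(P1)** It has at most $w\Lambda^2$ jumps in each bin.
- **(P2)** It is active in at most $j^\alpha\Lambda^2$ of any $j$ consecutive bins.

For (P1), each waiting time exceeds $1$ with probability at least $c/w$. For (P2), start from a jump at $y$ in the window. With probability at least $cj^{-\alpha}$ there is no jump in $(y+1,y+j]$. Otherwise restart at the first jump after $y+1$. Each trial accounts for at most two active bins. Both failure probabilities are thus at most $Ce^{-c\Lambda^2}$, and a union bound applies.

### C. Bounds that hold for all sets of bins

#### C.1 Sparse sets

**Lemma 2.** *There are $c_0,\epsilon_0>0$ such that w.h.p. the following hold.*

*(a) If $|A|\le\epsilon_0N$, then $\Gamma(A)\ge c_0N^\alpha|A|^{1-\alpha}\ge4|A|$.*

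*(b) Let $j\ge j_0=\lceil\Lambda^{2/\alpha}\rceil$, $k+2j\le N$, $A\subset(k,k+j]$ and $|A|\le\epsilon_0j$. Then at least $4|A|$ trajectories jump in $A$ and have $L_m\le k+2j$.*

*Proof.* Let $|A|=a\ge1$. Apply (S5), and then (S8) at the first jump in $A$. The count in (b) is binomial with mean at least

$$cM(a/N)^{1-\alpha}(j/N)^\alpha\ge2\mu,\qquad\mu=c_0j^\alpha a^{1-\alpha}.$$

It is below $\mu$ with probability at most $e^{-\mu/4}$. For small $\epsilon_0$ we have $\mu\ge4a$, and there are at most $(ej/a)^a\le e^{\mu/8}$ such sets. Summing over $a,j,k$ gives at most $N^3e^{-c_0\Lambda^2/8}\to0$. Part (a) is the same, with $j=N$ and without (S8). ∎

#### C.2 Trajectories with many jumps

From now on $\lambda=\Lambda^{-15}$. Given $k$, let $n_m$ be the number of jumps of trajectory $m$ in $(k,N]$. Call the trajectory *heavy* if $n_m>w\Lambda^{16}$. For $B\subset(k,N]$, let $q(B)$ be the probability that a new trajectory has a marked jump in $(k,N]$, and that all its marked jumps there lie in $B$.

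**Lemma 3.** *Fix $\epsilon>0$. W.h.p., for all $k$ and all sets of bins $B\subset(k,N]$, at most*

$$(1+\epsilon)Mq(B)+\epsilon|B|+\Lambda^{12}$$

*heavy trajectories are active in $\Lambda^{10}$ or fewer bins of $(k,N]\setminus B$.*

*Proof.* We use the idea of sample compression [14]. Go through the trajectories to be counted. Select one whenever it is active in at least $\Lambda^{12}$ bins of $B$ that earlier selections do not cover. This selects $n\le|B|/\Lambda^{12}$ trajectories, which cover a set $B_0\subset B$.

Every trajectory being counted is active in at most $2\Lambda^{12}$ bins of $(k,N]\setminus B_0$. By (P1), it has at most $2w\Lambda^{14}$ jumps there. Let $\phi_m$ be the conditional probability, given the jump times of $m$, of the event defining $q(B_0)$. For these trajectories, $\phi_m\ge1-2/\Lambda-e^{-\Lambda}$.

The set $B_0$ is determined by the selected trajectories and a list of at most $n\Lambda^{10}$ bins to be removed. There are at most $e^{2n\Lambda^{11}}$ choices of labels and list. Fix $k$ and one such choice, and condition on the trajectories with those labels. The other $\phi_m$ are independent, lie in $[0,1]$ and have mean $q(B_0)$. By Bernstein's inequality, their sum is at most

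$$(1+\epsilon/2)Mq(B_0)+C_\epsilon(n+1)\Lambda^{11},$$

except with probability $e^{-3(n+1)\Lambda^{11}}$. Take a union bound over $k$, $n$ and the choices. Then divide by the lower bound on $\phi_m$, add the $n$ selected trajectories, and use $q(B_0)\le q(B)$. ∎

Take $k=0$ and $B=(0,N]\setminus A$, so that $q(B)\le1-K_\lambda(A)$. By (S9), w.h.p. only $o(N)$ trajectories are not heavy. Since $\epsilon$ is arbitrary, w.h.p. and uniformly in $A$,

$$\Gamma(A)\ge MK_\lambda(A)-o(N)\ge MG(1-|A|/N)-o(N).\tag{S10}$$

#### C.3 Trajectories with few jumps

Call a trajectory *light* if $1\le n_m\le w\Lambda^3$. Let $S$ be the set of last active bins of the light trajectories.

**Lemma 4.** *Fix $\epsilon>0$. W.h.p. the following hold for all $k\in[\epsilon N,(1-\epsilon)N]$.*

*(a) Every trajectory is active in at most $\Lambda^{10}$ bins of $S$.*

*(b) One can delete at most $\mathcal E=\Lambda^{66}N^{\max(1-2\alpha,0)}$ trajectories so that no two remaining non-heavy ones share an active bin in $(k,N]$.*

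*Proof.* For $H\ge1$ and $i>k$, put $e_i=\min(i-k,N+1-i)$. We claim that

$$\mathbb P(n_m\le wH,\ m\text{ is active in bin }i)\le CH^2e_i^{-\alpha}/N.\tag{S11}$$

Let $n=\lfloor wH\rfloor+1$, and let $x$ be the last jump in bin $i$. Jumps at $x$ with at least $n$ predecessors in $(k,x)$ have intensity $\mathbb E[u(x-\Theta_n);\Theta_n<x-k]$. Since $u$ is nonincreasing, those with fewer have intensity at most

$$u(x)\,\mathbb P(\Theta_n\ge x-k)\le CwN^{\alpha-1}H(i-k)^{-\alpha}.$$

After $x$, the next waiting time must exceed $i-x$, and the next $n$ must sum to more than $N-x$. For $i<N$ this has probability at most

$$\Psi\Big(\frac{N-x}2\Big)+\Psi(i-x)\,\mathbb P\Big(\Theta_n\ge\frac{N-x}2\Big)\le\frac{CH}{w}(i-x)^{-\alpha}(N+1-i)^{-\alpha}.$$

For $i=N$, the bound $\Psi(i-x)$ gives the same estimate. Multiply the two estimates and integrate over the bin. One of $i-k$ and $N+1-i$ is at least $\epsilon N/2$, so (S11) follows.

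(a) For a trajectory with (P2), summing over dyadic ranges of $e_i$ gives $\sum_{i\text{ active}}e_i^{-\alpha}\le C\Lambda^3$. Given that trajectory, the number of other light trajectories ending in one of its active bins is binomial. By (S11), its mean is at most $C\Lambda^9$. A binomial tail bound and a union bound finish the proof.

(b) By (S11) with $H=\Lambda^{16}$, the expected number of non-heavy pairs sharing a bin is

$$\nu\le C\Lambda^{64}\sum_ie_i^{-2\alpha}\le C\mathcal E/\Lambda.$$

The probability that there are $p=\lfloor\mathcal E/2\rfloor$ disjoint such pairs is at most $\nu^p/p!=o(1/N)$. Delete a maximal family of disjoint pairs. ∎

### D. The set of largest deficiency

Let $g(s)=1-s-\rho G(s)$. By Section B.2 and Hoeffding's inequality, w.h.p. $D_k=Ng(k/N)+o(N)$ uniformly in $k$.

We have $g(1)=0$ and $g'=\rho f-1$. The density $f$ is strictly convex, unbounded at both ends, and smallest at $1-\alpha$. For $\rho\le\rho_\alpha$, the function $g$ therefore has exactly one maximizer $s$ in $[0,1)$, and

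$$\rho f(s)=1,\qquad0<s<1-\alpha.$$

At $\rho=\rho_\alpha$ this maximizer is $s_\alpha$. Also $\rho_\alpha>1$, because $G(t)<1-t$ for small $t>0$.

If $\rho>\rho_\alpha$, then (S10) gives $\Gamma(A)\ge(\rho/\rho_\alpha)|A|-o(N)$. Together with Lemma 2(a), this shows that for some $\epsilon>0$, w.h.p.,

$$\Gamma(A)\ge\max\big((1+\epsilon)|A|,\ cN^\alpha|A|^{1-\alpha}\big)\quad\text{for all }A.\tag{S12}$$

In particular $d=0$. The other case is the core of the proof.

**Proposition 5.** *Let $\rho\le\rho_\alpha$. W.h.p., either $d=0$, or $d\le D_k+2\mathcal E+\Lambda^C$ for some $k=sN+o(N)$.*

*Proof.* Work on the events of Section C. Suppose that $d\ge1$, let $A$ have deficiency $d$, and let $k+1$ be its first bin. Lemma 2(a) gives $|A|>\epsilon_0N$.

**Step 1: $A$ is dense at its left end.** Put $a(j)=|A\cap(k,k+j]|$. Removing the bins of $(k,k+2j]$ from $A$ cannot increase the deficiency. Hence at most $a(2j)$ trajectories jump in $A$ and have $L_m\le k+2j$. Applying Lemma 2(b) to a subset of $A\cap(k,k+j]$ gives

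$$a(2j)\ge\min(4a(j),\,2\epsilon_0j)\qquad(j\ge j_0,\ k+2j\le N).$$

So the density $a(j)/j$ at least doubles with each doubling of $j$, until it reaches $\epsilon_0$. As $a(j_0)\ge1$, we obtain

$$|A\cap(k,k+t]|\ge\epsilon_0t/2\qquad(2j_0^2\le t\le N-k).\tag{S13}$$

**Step 2: $A$ is nearly a final interval.** By (S10),

$$N\max g-o(N)\le d\le|A|-MK_\lambda(A)+o(N)\le Ng(1-|A|/N)+o(N).$$

Since $|A|>\epsilon_0N$, this forces $|A|/N\to1-s$ and $K_\lambda(A)\to G(s)$. By the stability of (S6), for each $\epsilon>0$ the set $A$ has only $o(N)$ bins before $(s-\epsilon)N$. Then (S13) gives $k\ge sN-o(N)$. Also $k\le N-|A|$. Thus $k=sN+o(N)$, and the set of holes $B=(k,N]\setminus A$ has size $o(N)$.

**Step 3: few trajectories are expected to fit in the holes.** We show that there is a constant $\delta>0$ such that

$$Mq(B')\le(1-\delta)|B'|+2\Lambda^{16/\alpha}\qquad\text{for all }B'\subset B.\tag{S14}$$

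Here $A$ is held fixed, and only the conclusions of Steps 1 and 2 are used.

Choose $\eta>0$ with $s+3\eta<1-\alpha$ and

$$\theta:=\rho\kappa(1-\eta)^{\alpha-1}(1-s-3\eta)^{-\alpha}<1.$$

This is possible because the value at $\eta=0$ is $s^{1-\alpha}\rho f(s)=s^{1-\alpha}$.

Let $\xi$ be independent and uniform on $[k,k+\eta N]$. On the event defining $q(B')$, no marked jump lies in $A$. Either the last marked jump in $(k,N]$ precedes $\xi$, or there is a first marked jump in $(\xi,N]$. In both cases this jump lies in $B'$. By (S7) and the renewal property, $Mq(B')\le\int_{B'}(\omega_1+\omega_2)$, where

$$\omega_1(x)=\mathbf1_{x\le k+\eta N}\,Mu_\lambda(x)\Psi_\lambda(N-x)\,\Big[1-K_\lambda\big(x-(A\cap(k,x))\big)\Big],$$

$$\omega_2(x)=Mu_\lambda(x)\,\mathbb E\big(\Psi_\lambda(x-\xi);\xi<x\big)\,\Big[1-K_\lambda\big((A\cap(x,N])-x\big)\Big].$$

In $\omega_1$, the factor before the square bracket is zero or $\rho f(x/N)+o(1)$. It is at most $1+o(1)$, since $f$ decreases on $(0,1-\alpha]$. When $x-k\ge\Lambda^{16/\alpha}$, (S6) and (S13) bound the bracket by $1-G(1-\epsilon_0/2)+o(1)$.

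In $\omega_2$, the factor before the square bracket is at most $C/\eta$ by (S3). For $x\le(1-\eta)N$, the bracket is $o(1)$ by (S6), because $|B|=o(N)$. For $x>(1-\eta)N$, we have $\omega_1=0$ and $x-\xi\ge(1-s-3\eta)N$, so (S4) gives $\omega_2\le\theta+o(1)$.

Therefore $\omega_1+\omega_2\le1-\delta$, except within distance $\Lambda^{16/\alpha}$ of $k$, where it is at most $2$. This proves (S14).

**Step 4: counting.** We have $d-D_k=|W|-|B|$, where $W$ is the set of trajectories with $L_m>k$ and no jump in $A$. Delete the at most $\mathcal E$ trajectories of Lemma 4(b). The remaining members of $W$ are of three kinds.

- The light ones have distinct last bins in $B\cap S$. There are at most $|B\cap S|$ of them.
- Those that are neither light nor heavy are each active in at least $\Lambda$ bins of $B$, by (P1). These sets of bins are disjoint, and meet $S$ only in last bins of deleted trajectories. There are at most $(|B\setminus S|+\mathcal E)/\Lambda$ of them.
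- By Lemma 4(a), the heavy ones are counted by Lemma 3 for the set $B\setminus S$. With $\epsilon=\delta/4$ and (S14), there are at most $(1-\delta/2)|B\setminus S|+\Lambda^C$ of them.

Adding these counts and the deleted trajectories gives $|W|\le|B|+2\mathcal E+\Lambda^C$. ∎

### E. Proofs of Theorems 1 and 2

#### E.1 Rank and threshold

Equation (3) follows from (S1), (S12), Proposition 5 and $r\le M$. The limiting rank follows from $D_k=Ng(k/N)+o(N)$. For $\rho<\rho_\alpha$ we have $\max g>0$, so $\overline Q$ is singular w.h.p. For $\rho>\rho_\alpha$ we have $M>N$ and w.h.p. $d=0$, so it is invertible.

#### E.2 Optimality of the error

Let $\alpha<1/2$ and $\rho<\rho_\alpha$. W.h.p. a maximizer of $D_k$ satisfies $k=sN+o(N)$. For $i>(1+s)N/2$, call a trajectory *confined* to bin $i$ if this is its only active bin after time $k'=\lfloor sN/2\rfloor$.

The waiting-time density $\psi$ is nonincreasing, so

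$$\psi(N)\ge\frac{\Psi(N)-\Psi(2N)}N\ge\frac c{wN^{1+\alpha}}.$$

Require the first jump after $k'$ to fall in the first half of bin $i$, with no further jump in $(i,N]$. This shows that the probability of confinement is at least

$$\tfrac12k'u(k')\psi(N)\cdot\tfrac12u(1)\Psi(N)\ge cN^{-1-\alpha}.$$

Each such bin therefore has at least two confined trajectories with probability at least $cN^{-2\alpha}$. These events are increasing functions of different multinomial counts, so they are negatively correlated. By Chebyshev's inequality, w.h.p. at least $cN^{1-2\alpha}$ of them occur. Removing those bins from $(k,N]$ raises the deficiency by at least one per bin. This completes Theorem 1. ∎

#### E.3 The transition profile

Put $p_k=\mathbb P(L_1>k)$. Then $p_k=G(k/N)+o(1)$ uniformly, and $p_k\ge c(1-k/N)^{1-\alpha}$ by (S5). Hence $M_c/N\to\rho_\alpha$, and any maximizer $k_c$ in its definition satisfies $k_c/N\to s_\alpha$.

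We have $\mathbb ED_k\le p_k(M_c-M)$, with equality at $k_c$. Asymptotic equicontinuity of the uniform empirical process then gives, for any $\epsilon_N\to0$,

$$\max_{|k-k_c|\le\epsilon_NN}D_k=D_{k_c}+o_{\mathbb P}(\sqrt N).$$

If $D_{k_c}>0$, the matrix is singular. Conversely, for $\alpha>1/4$ the error in Proposition 5 is $o(\sqrt N)$. Outside an event of vanishing probability, singularity then implies $D_{k_c}\ge-o_{\mathbb P}(\sqrt N)$.

By the binomial central limit theorem, $D_{k_c}/\sqrt N$ is asymptotically normal with mean $-zG(s_\alpha)$ and variance $\rho_\alpha G(s_\alpha)(1-G(s_\alpha))$. This completes Theorem 2. ∎

### F. Proof of Theorem 3

We use a net argument of the kind standard for smallest singular values [5]. Scale the jumps to unit variance, and condition on jump times satisfying (S12) and (P1). Call a trajectory *regular* if $N^{-3}\le|x|\le N^C$ at the end of each of its active bins. W.h.p. all trajectories are regular.

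**Small-ball bound.** Fix real numbers $b_0,\dots,b_N$, and suppose that $|b_i|\ge\nu$ on some active bin of $m$. Summation by parts writes $\sum_iX_{mi}b_i$ as a combination of the squared positions at the ends of the active bins. Some coefficient has modulus at least $\nu/N$. Given the other positions, the corresponding position is Gaussian with variance at least $1/2$. Its square has density at most $CN^3$ on $[N^{-6},\infty)$. Hence, for each $C$ there is $C'$ with

$$\mathbb P\Big(m\text{ is regular},\ \Big|b_0+\sum_iX_{mi}b_i\Big|\le N^C\Big)\le N^{C'}/\nu.\tag{S15}$$

**Choice of scale.** Let $3\gamma=\epsilon/(1+\epsilon)$, with $\epsilon$ from (S12). Let $R$ be a large fixed integer power of $N$, and let $J=\lceil C_1\ln\ln N\rceil$. Suppose that all trajectories are regular, and that some $z_0,\dots,z_N$ with $\max_{i\ge1}|z_i|=1$ satisfy

$$\Big|z_0+\sum_iX_{mi}z_i\Big|\le R^{-J}\quad\text{for all }m.\tag{S16}$$

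Put $A_t=\{i\ge1:|z_i|\ge R^{-t}\}$ and $V_j=\sum_{0\le t<j}\Gamma(A_t)$. For large $C_1$, some $1\le j\le J$ has $|A_j|\le\gamma V_j$. Otherwise (S12) would give

$$|A_j|/N\ge c\gamma(|A_{j-1}|/N)^{1-\alpha}$$

at each step. Then $|A_j|\ge c'N$ after $O(\ln\ln N)$ steps, and $|A_j|>\gamma V_j>N$ after boundedly many more, which is impossible. For this $j$, (S12) gives

$$\sum_{t\le j}|A_t|\le(1-2\gamma)V_j,\qquad V_j\ge cjN^\alpha.$$

**Union bound.** Round each $R^jz_i$ towards zero to an integer $b_i$. Then $|b_0+\sum_iX_{mi}b_i|\le N^C$ for all $m$, and $|b_0|\le N^CR^j$. For $i\ge1$, we have $b_i=0$ outside $A_j$, and $R^{j-t}\le|b_i|\le R^{j-t+1}$ when $i$ first appears in $A_t$.

Fix $j$, the sizes $|A_t|$ and the value $V=V_j$. For large $N$, there are at most $N^V(3NR)^{(1-2\gamma)V}$ choices of the sets and of $b$. A trajectory that first meets $A_t$, with $t<j$, is counted $j-t$ times in $V$. By (S15) and independence, each choice therefore has probability at most $(N^{C'}/R)^V$.

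The product of these two bounds is at most $N^{-V}$ once $R$ is a large enough power of $N$. There are $N^{O(J)}$ values of the fixed parameters, and $V\ge cN^\alpha$. So w.h.p. (S16) has no solution.

Consequently, the sample variance of $\sum_iX_{mi}z_i$ is at least $R^{-2J}\max_i|z_i|^2/M$ for all $z$. Any combination $\sum_iv_iy_i$ has this form, with $\max|z_i|\ge\max|v_i|/2$. The smallest eigenvalue of $\overline Q$ is thus at least $N^{-C\ln\ln N}$, while the largest is at most $N^C$. ∎

### G. Proof of Theorem 4

(a) The first $k_0$ bins merge into one, and Section A applies to the new bins. Below the stated threshold, w.h.p. $D_k>0$ for some $k\ge k_0$, so the matrix is singular.

Above it, the proof of (S12) gives $\Gamma(A)\ge(1+\epsilon)|A|$ for all $A\subset(k_0,N]$. Thus $\Gamma(A)\ge|A|+1$ for nonempty $A$, and adding the merged bin creates no positive deficiency. W.h.p. the merged bin itself contains a jump. Finally, the case $A=(k_0,N]$ shows that $M$ exceeds the number of retained times. Hence the matrix is invertible.

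(b) Choose $h$ so that $Z=\int_0^1\min(f,h)$ satisfies $\rho Z>1$. The new bins have lengths between two positive constants. With $|A|$ denoting the number of bins, the proofs of (S5), (P1), Lemma 2(a), Lemma 3 and the first inequality in (S10) change only in their constants.

Considering just the last marked jump, and using the $L^1$ convergence in Section B.2, we get

$$K_\lambda(A)\ge\int_{A/N}f-o(1)\ge Z|A|/N-o(1).$$

Hence $\Gamma(A)\ge\rho Z|A|-o(N)$. Lemma 2(a) covers the small sets, so w.h.p. $d=0$. Since $M>N$, equation (S1) shows that $\overline Q$ is invertible. ∎

## References

1. Michael, C. Fitting correlated data. *Phys. Rev. D* **49**, 2616–2619 (1994).
2. Fogelmark, K., Lomholt, M. A., Irbäck, A. & Ambjörnsson, T. Fitting a function to time-dependent ensemble averaged data. arXiv:1805.03057 (2018).
3. Eaton, M. L. & Perlman, M. D. The non-singularity of generalized sample covariance matrices. *Ann. Statist.* **1**, 710–717 (1973).
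4. Costello, K. P. & Vu, V. On the rank of random sparse matrices. arXiv:0711.2696.
5. Basak, A. & Rudelson, M. Sharp transition of the invertibility of the adjacency matrices of sparse random graphs. arXiv:1809.08454.
6. Glasgow, M., Kwan, M., Sah, A. & Sawhney, M. The exact rank of sparse random graphs. arXiv:2303.05435.
7. Coja-Oghlan, A., Ergür, A. A., Gao, P., Hetterich, S. & Rolvien, M. The rank of sparse random matrices. arXiv:1906.05757.
8. Schulz, J. H. P., Barkai, E. & Metzler, R. Aging effects and population splitting in single-particle trajectory averages. *Phys. Rev. Lett.* **110**, 020602 (2013).
9. Feller, W. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edn, chs. XIII–XIV (Wiley, 1971).
10. Goemans, M. X. & Williamson, D. P. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* **42**, 1115–1145 (1995).
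11. Edmonds, J. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* **71B**, 241–245 (1967).
12. Brown, M. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Ann. Probab.* **8**, 227–240 (1980).
13. Clark, C. & Laugesen, R. S. Maximizing Riesz capacity ratios: conjectures and theorems. arXiv:2410.14809.
14. Littlestone, N. & Warmuth, M. K. Relating data compression and learnability. Technical report, University of California, Santa Cruz (1986).
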